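# Bidirectional Inference Counts on Locally Convergent Graphs of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal B(G)$ be the number of tuples of conditional maximum-a-posteriori updates that a binary Boltzmann machine on a graph $G$ realizes with shared weights and no ties. Exact formulas are known for forests and cycles. We prove that $|V(G)|^{-1}\log\mathcal B(G)$ converges along every Benjamini–Schramm convergent sequence of graphs of bounded degree. In particular, for each $d$, the $d$-regular graphs of large girth have a common growth constant, whether or not they are bipartite. For cubic graphs we compute this constant: it is the algebraic number $53.01\ldots$. The limit theorem holds for the chamber counts of all central hyperplane arrangements given by integer matrices with bounded absolute row and column sums. Its proof uses dimension counts for spaces of polynomials to show that a locally generated random configuration is almost globally optimal.

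## 1 The locality problem

Give each vertex of a finite simple graph $G$ a real bias $b_u$, and each edge a real weight $w_{uv}=w_{vu}$. The conditional MAP update of the binary Boltzmann machine at $u$ is

$$f_u(z)=\mathbf 1\Big\{b_u+\sum_{v\in N(u)}w_{uv}z_v>0\Big\},\qquad z\in\{0,1\}^{N(u)}. \tag{1}$$

We exclude parameters for which one of these sums vanishes, and write $\mathcal B(G)$ for the number of resulting tuples $(f_u)$. For bipartite $G$ this is Ferudun's count of pairs of forward and backward inference maps [8].

Ferudun proved that a tuple of threshold functions on a forest is realizable exactly when it is *sign-compatible*: on each edge that is an essential input at both ends, the two directions of monotonicity agree. He deduced formulas for forests and cycles. His formulas do not cover connected graphs that have both a cycle and a vertex of degree three or more. On such graphs realizability is a global linear feasibility problem.

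We ask whether the capacity per unit, $|V(G)|^{-1}\log\mathcal B(G)$, is nevertheless determined by the local wiring. A sequence of graphs of bounded degree *converges locally*, in the sense of Benjamini and Schramm [3], if for every $r$ the law of the $r$-ball around a uniform vertex converges. Counting problems need not respect this convergence. For example, in large fixed degree, regular bipartite graphs of large girth have exponentially more independent sets than random regular graphs. We show that $\mathcal B$ does respect it (Corollary 2), and we evaluate the limit for the cubic tree (Theorem 10).

The closest earlier results concern Tutte polynomials of graphs. Local convergence gives convergence of the growth rate for spanning trees of connected graphs [11], for the chromatic polynomial outside a large disc [1], and for the random-cluster model with $0<q<1$ [13, Theorem 1.2]. Bencs and Csikvári [2] found the growth constant of acyclic orientations, the chambers of graphic arrangements, on regular graphs of large girth. We make no priority claim for the graphic case of our theorem. That case has extra structure, since deleting a small fraction of the edges cuts a bounded-degree forest into bounded pieces. A linearly independent set of the forms in (1) can instead be spread over an expander.

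Several ingredients are borrowed. We use Tutte's activity expansion [15], Lück's integrality argument for approximating ranks [10], and the decrease of free energy under Glauber dynamics [9, 14]. Spans of products of linear forms were related to Tutte polynomials in [12, 4]. Lemma 4(b) is an elementary analogue of the relation between volumes of divisors and restricted volumes [5]. Its use in Section 6 resembles the handicap argument of Yu and Zhao [16]. The proofs below do not depend on these papers.

## 2 Sparse arrangements and the limit theorem

An *arrangement* is a list $\mathcal A=(a_e)_{e\in E}$ of $m\ge1$ nonzero linear forms on a real coordinate space $X_0$. Its *chambers* are the components of the set where no form vanishes, and $\operatorname{ch}(\mathcal A)$ is their number. Call $\mathcal A$ *$D$-sparse* if its coefficient matrix is integral and each row and column has absolute sum at most $D$.

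Two elements of $E$ are adjacent if their forms share a variable. A ball of radius $r$ therefore has at most $D^{2r}$ elements. The *$r$-type* of $e$ is the rooted list of forms in its $r$-ball, up to relabeling forms and variables. A sequence of $D$-sparse arrangements *converges locally* if the frequency of every type converges.

**Theorem 1.** *Fix $D$. Along every locally convergent sequence of $D$-sparse arrangements, $m^{-1}\log\operatorname{ch}(\mathcal A)$ converges. The limit depends only on the limiting frequencies.*

**Corollary 2.** *Along every locally convergent sequence of graphs of bounded degree, $|V(G)|^{-1}\log\mathcal B(G)$ converges to a number depending only on the local limit. In particular, for every $d$ there is a constant $\beta_d$ such that*

$$\mathcal B(G)^{1/|V(G)|}\longrightarrow\beta_d$$

*along every sequence of $d$-regular graphs whose girth tends to infinity.*

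*Proof.* Regard the sums in (1) as linear forms in $(b,w)$, indexed by the pairs $(u,z)$. As noted in [8], realizable tuples correspond to chambers. If the degrees are at most $\Delta$, the arrangement is $2^\Delta$-sparse. The $r$-type of $(u,z)$ is determined by $z$ and the $(r+1)$-ball around $u$. Hence the type frequencies and $m/|V(G)|$ converge, and Theorem 1 applies. □

The cycle formula of [8] gives $\beta_2=5+\sqrt{31}$.

To prove Theorem 1, retain each form independently with probability $1-e^{-K}$. Let $Z(K)$ be the expected number of chambers, and put $F(K)=m^{-1}\log Z(K)$. A *local average* is the mean over $e\in E$ of a fixed function of the $r$-type of $e$, for some fixed $r$.

**Proposition 3.** *For all $D$, $T>0$ and $\varepsilon>0$ there is a local average $\gamma$, with $|\gamma|\le2$, such that every $D$-sparse arrangement satisfies*

$$F(K)\le F(T)+(K-T)\gamma+\varepsilon\qquad(0\le K\le2T). \tag{2}$$

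*Proof of Theorem 1 from Proposition 3.* Adding a hyperplane multiplies the chamber count by a factor in $[1,2]$. Thus $0\le F'\le1$, and $F(0)=0$. Let $F_1,F_2$ be two locally uniform subsequential limits of $F$ along the given sequence.

Every local average converges along the whole sequence. Letting $\varepsilon\to0$, we obtain for each $T$ a single number $\gamma$ for which both $F_1$ and $F_2$ satisfy (2) with $\varepsilon=0$. Their derivatives therefore agree wherever both exist, so $F_1=F_2$. Finally,

$$F(T)\le m^{-1}\log\operatorname{ch}(\mathcal A)\le F(T)-\log(1-e^{-T}),$$

and we let $T\to\infty$. Interleaving two sequences proves the last assertion. □

Sections 3–6 prove Proposition 3.

## 3 Spaces of polynomials

Fix $h>0$ and put $t=e^{-h}$ and $p=1-t$. For a subspace $X\subseteq X_0$ write $X_e=X\cap\ker a_e$. Given $\mathbf k\in\mathbb Z_{\ge0}^E$, take $k_e$ copies of $a_e$ and retain each with probability $p$. Let $Z_X(\mathbf k)$ be the expected number of chambers in $X$, where the count is zero if a retained form vanishes on $X$. Then $Z_X(\mathbf 0)=1$ and $Z_{X_0}(j\mathbf 1)=Z(jh)$. Deletion and restriction give

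$$Z_X(\mathbf k+\mathbf 1_e)=\begin{cases}Z_X(\mathbf k)+pZ_{X_e}(\mathbf k),&X_e\ne X,\\ tZ_X(\mathbf k),&X_e=X.\end{cases} \tag{3}$$

We need a substitute for $Z_X(\mathbf k)$ that allows negative multiplicities.

Let $\mathbb K$ be the ring of finite real linear combinations of powers $u^\alpha$, $\alpha\in\mathbb R$, of a formal variable. Write $\deg$ for the largest exponent, with $\deg0=-\infty$. Call $z\in X\otimes\mathbb K$ *admissible* if all its coordinates have degree at most $1$, and put $d_e(z)=\max(\deg a_e(z),-1)$. For a real polynomial $P$ on $X$ and any $\mathbf k\in\mathbb Z^E$, define

$$c_{\mathbf k}(P)=\sup_{z\text{ admissible}}\Big(\deg P(z)-\sum_ek_ed_e(z)\Big).$$

The polynomials with $c_{\mathbf k}(P)\le x$ form a vector space $U_x(X,\mathbf k)$, which is nonzero for large $x$. Set

$$Y_X(\mathbf k)=p^{\dim X}\int_{-\infty}^{\infty}\dim U_x(X,\mathbf k)\,h\,t^x\,dx. \tag{4}$$

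**Lemma 4.**

*(a) For every integer $j\ge0$, $Y_{X_0}(j\mathbf 1)\ge t^mZ(jh)$.*

*(b) If $X_e\neq X$, then $Y_X(\mathbf k)\le Y_X(\mathbf k-\mathbf 1_e)+pY_{X_e}(\mathbf k)$ for all $\mathbf k\in\mathbb Z^E$.*

*(c) Give the vectors $v_i$ of a basis of $X$ weights $\theta_i\in(0,1]$. Let $\lambda_e=\max\{\theta_i:a_e(v_i)\ne0\}$, with $\lambda_e=-1$ if $a_e$ vanishes on $X$. Then for all $\mathbf k\in\mathbb Z^E$,*

$$\log Y_X(\mathbf k)\le h\langle\mathbf k,\lambda\rangle+\sum_i\log(1/\theta_i).$$

*Proof.* (a) For $\mathbf k\ge0$, let $U'_x(X,\mathbf k)$ be spanned by the products $Q\prod_ea_e^{k_e-j_e}$, where $0\le j_e\le k_e$ and $Q$ has total degree at most $x-\sum j_e$. Since $d_e\ge-1$, we have $U'_x\subseteq U_x$. Define $Y'$ from $U'$ by (4). Counting monomials gives $Y'_X(\mathbf 0)=1$.

Restrict $U'_x(X,\mathbf k+\mathbf 1_e)$ to $X_e$. The image contains $U'_{x-1}(X_e,\mathbf k)$, and the kernel contains $a_eU'_x(X,\mathbf k)$. Thus $Y'_X(\mathbf k+\mathbf 1_e)$ is at least $Y'_X(\mathbf k)+ptY'_{X_e}(\mathbf k)$ if $X_e\ne X$, and at least $tY'_X(\mathbf k)$ otherwise. Induction with (3) gives $Y'_X\ge t^\rho Z_X$, where $\rho\le m$ is the rank of the forms on $X$.

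(b) Restriction to $X_e$ does not increase $c_{\mathbf k}$. Its kernel consists of multiples of $a_e$, so it suffices to prove $c_{\mathbf k-\mathbf 1_e}(Q)\le c_{\mathbf k}(a_eQ)$. Choose $v\in X$ with $a_e(v)=1$. For admissible $z$, put $z'=z+yu^{-1}v$ with $y\in\mathbb R$. This point is admissible, and $d_{e'}(z')=d_{e'}(z)$ for all $e'$. For all but finitely many $y$,

$$\deg a_e(z')=d_e(z),\qquad \deg Q(z')\ge\deg Q(z).$$

Indeed, if $Q(z)\ne0$, the coefficient of $u^{\deg Q(z)}$ in $Q(z')$ is a polynomial in $y$ that is nonzero at $0$. Evaluating $a_eQ$ at $z'$ proves the claim.

(c) Evaluate $P$ at $z=\sum_iy_iu^{\theta_i}v_i$ with generic real $y_i$. Then $d_e(z)=\lambda_e$, and $\deg P(z)$ is the weighted degree of $P$. Every member of $U_x$ therefore has weighted degree at most $x+\langle\mathbf k,\lambda\rangle$. Counting monomials gives

$$Y_X(\mathbf k)\le e^{h\langle\mathbf k,\lambda\rangle}\prod_i\frac{1-t}{1-t^{\theta_i}}.$$

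By concavity, $1-t^{\theta_i}\ge\theta_i(1-t)$. □

## 4 A locally generated configuration

Fix $D$, $T$ and $0<\eta\le1/4$. Put $n=\lceil T/\eta\rceil$ and $h=T/n\le\eta$. Let $R=2r+1$ be a large odd integer. Set $\zeta=e^{-R^2}$ and $\sigma=1-\zeta$, and let $\ell$ be least with $\sigma^\ell\le\zeta$.

Constants in $O(\cdot)$ depend only on $D$ and $T$. The notation $o(m)$ refers to $R\to\infty$ with $D,T,\eta$ fixed, uniformly over all arrangements. A quantity is *negligible* if it is at most $e^{CR}\zeta m$ for some $C=C(D,T,\eta)$. Such a quantity is still $o(m)$ after multiplication by the size of a ball of radius $O(R)$.

Give every element $e$ a set of $n$ *ordinary slots*, and one *auxiliary slot* at each level $0,\dots,\ell-1$. Each of these slots $s$ carries the form $a_s=a_e$. Fix a linear order on $E$ and order the ordinary slots lexicographically. All estimates will be uniform in this order. Iterating (3) gives

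$$Z(T)=\sum_Jp^{|J|}t^{A^*(J)}. \tag{5}$$

Here $J$ runs over linearly independent sets of ordinary slots, and $A^*(J)$ counts the ordinary slots spanned by earlier members of $J$. We will imitate (5) by a model of finite range.

For a multiset $S$ of elements, put $\operatorname{null}S=|S|-\operatorname{rank}S$. For a function $H$ on multisets, write $\partial_eH(S)=H(S+e)-H(S)$.

**Lemma 5.** *For every $\xi>0$ there is a function $H$, on multisets with multiplicities at most $n+\ell+1$, with the following properties.*

1. *$|H(S)-\operatorname{null}S|\le\xi m$.*
2. *$-\xi\le\partial_eH(S)\le1+\xi$, and $\partial_eH(S)\ge1-\xi$ if $e\in S$.*
3. *$\partial_eH(S)\le\partial_eH(S')+\xi$ if $S\subseteq S'$.*
4. *$\partial_eH(S)$ is computed from a ball of bounded radius around $e$, by a rule common to all $D$-sparse arrangements.*

*Proof.* The Gram matrix $G_S$ has spectrum in a fixed interval $[0,C]$. It has at most $m$ nonzero eigenvalues, and their product is a positive integer. Hence

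$$H^*(S)=\frac{\log\det(\theta+G_S)}{\log\theta}$$

approximates $\operatorname{null}S$ to within an arbitrarily small multiple of $m$ as $\theta\downarrow0$. If $A_S$ is the matrix with rows $S$, adding $e$ multiplies the determinant by

$$\theta+\theta\,a_e^{\mathsf T}(\theta+A_S^{\mathsf T}A_S)^{-1}a_e.$$

This factor lies in $[\theta,\theta+D^2]$, decreases as $S$ grows, and is at most $2\theta$ if $e\in S$. For small $\theta$, properties 1–3 therefore hold for $H^*$ with $\xi/4$ in place of $\xi$.

Approximate $\log(\theta+x)/\log\theta$ in $C^1[0,C]$ by a polynomial $Q$, and put $H(S)=\operatorname{tr}Q(G_S)$. By eigenvalue interlacing, an approximation error $\varphi$ changes each increment by at most $\sup|\varphi|+\int_0^C|\varphi'|$. Thus properties 1–3 persist. The increment $\partial_eH$ is a sum over closed walks of bounded length through the new row, which gives property 4. □

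A *configuration* $\omega$ is a set of slots, called its *pins*. Let $I$ be its set of ordinary pins. Let $S_i$ consist of $I$ and the auxiliary pins of level at most $i$.

Define $\tau_e$ as the first ordinary slot $s$ such that $a_e$ is spanned by at most $R$ ordinary pins not later than $s$. Put $\tau_e=\infty$ if there is no such slot. An ordinary slot $s$ of $e$ is *active* if $\tau_e<s$. The number $A(I)$ of active slots is nondecreasing in $I$.

With $\alpha_0=\eta$ and $\alpha_i=\eta/\ell$ for $i>0$, define

$$\mu(\omega)\ \propto\ p^{|I|}\,t^{A(I)}\prod_{i=0}^{\ell-1}\alpha_i^{\#\{\text{pins of level }i\}}\,\sigma^{H(S_i)}. \tag{6}$$

The factors involving $H$ penalize linear dependence. The sparse auxiliary pins will let us express this penalty through a flag of subspaces, as Lemma 4(c) requires. Put

$$q_e=\sigma^{\#\{i:\ a_e\in\operatorname{span}S_i\}},\qquad \tilde q_e=\sigma^{\sum_i\partial_eH(S_i)}.$$

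We take $\xi\le\zeta$ sufficiently small in terms of the preceding parameters. In particular $\tilde q_e\le2$.

For an empty slot $s$ of $e$, let $w_s=\mu(\omega+s)/\mu(\omega)$. If $s$ is ordinary, then

$$w_s=p\,\tilde q_e\,t^{A(I+s)-A(I)}. \tag{7}$$

If $s$ has level $i$, then $\alpha_i\sigma^{2\ell}\le w_s\le2\alpha_i$. At level $0$ we have $w_s=\eta\tilde q_e$.

Let $P_e$ resample all slots within distance $10R$ of $e$ from their conditional law under $\mu$. Start with the empty configuration and apply each $P_e$ at rate one. Write $\nu_x$ for the law at time $x$, and $\nu$ for its average over $0\le x\le\Theta$. Convexity and the chain rule for relative entropy give

$$\frac d{dx}\operatorname{KL}(\nu_x\|\mu)\le\sum_e\big(\operatorname{KL}(\nu_xP_e\|\mu)-\operatorname{KL}(\nu_x\|\mu)\big)=-\sum_e\operatorname{KL}(\nu_x\|\nu_xP_e).$$

Initially the relative entropy is at most $C'm$, with $C'$ independent of the arrangement and of $\Theta$. Pinsker's inequality and Cauchy–Schwarz yield

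$$\sum_e\|\nu-\nu P_e\|_{\rm TV}\le m\sqrt{C'/\Theta}. \tag{8}$$

Expectations below are under $\nu$. We do not assume that $\nu$ is close to $\mu$.

For a slot $s$ of $e$, the measure $\nu P_e$ has exactly the insertion ratio $w_s$. Choose $\Theta$ so large that (8) is at most $\xi m$ and the *insertion rule*

$$\Big|\mathbb E\sum_{s\in\omega}\phi_s(\omega-s)-\mathbb E\sum_{s\notin\omega}w_s\phi_s(\omega)\Big|\le\xi m \tag{9}$$

holds for all functions $|\phi_s|\le1$, local or not. For instance, the expected number of auxiliary pins is at most $4\eta m+\xi m$.

A pin of $S_0$ is *redundant* if it is spanned by the other pins of $S_0$.

**Lemma 6.** *Both $\mathbb E\sum_e|\tilde q_e-q_e|$ and the expected number of redundant pins are negligible.*

*Proof.* For $0\le i\le\ell-2$, consider two exceptional situations:

- $a_e\notin\operatorname{span}S_{i+1}$, but $\partial_eH(S_i)>1/\ell$;
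- $a_e\in\operatorname{span}S_i$, but $\partial_eH(S_{i+1})<1-1/\ell$.

In either case the slot of $e$ at level $i+1$ is empty. Fix one situation, and let $Q$ be the set of pins of that level whose individual removal produces it.

In the first case, adding $Q$ to $S_i$ leaves the nullity unchanged and raises $H$ by at least $(1/\ell-\xi)|Q|$. In the second, it raises the nullity by $|Q|$ and raises $H$ by at most $(1-1/\ell+\xi)|Q|$. In both cases Lemma 5 gives $(1/\ell-\xi)|Q|\le2\xi m$. By (9) and the lower bound on $w_s$, the expected number of elements that are exceptional for some $i$ is at most $\zeta m$, once $\xi$ is small enough.

For any other $e$, the increment $\partial_eH(S_i)$ is within $1/\ell$ of $\mathbf 1\{a_e\in\operatorname{span}S_i\}$ for all but two indices $i$. The exponents defining $q_e$ and $\tilde q_e$ then differ by at most $4$, so $|\tilde q_e-q_e|=O(\zeta)$.

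By (9), the expected number of redundant pins is at most

$$(np+\eta)\,\mathbb E\sum_e\tilde q_e\mathbf 1\{a_e\in\operatorname{span}S_0\}+\xi m.$$

On the displayed event $q_e\le\zeta$, which proves the second assertion. □

A *support* of $e$ is a minimal set of pins of $S_0$ that spans $a_e$. A support together with $e$ is connected, since a linear relation splits over connected components. A support containing no redundant pin is the only support of $e$. Call $e$ *clean* if no redundant pin lies within distance $10R$ of it. By Lemma 6, the expected number of unclean elements is negligible.

Put $\kappa=\eta/(\eta+T)$ and $\psi(k)=\sup_{j\ge k}j(1-\kappa)^{j-1}$. This function decays exponentially and does not depend on $R$.

**Lemma 7.** *The expected number of elements having a support of size between $k$ and $3R$, with at most one auxiliary pin, is at most $\psi(k)m$ plus a negligible term.*

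*Proof.* By (8), we may estimate the probability for $e$ under $\nu P_e$, and we may assume that $e$ is clean. Condition on everything outside the resampled ball, on the pins of positive level, and on $S_0$ as a multiset of elements. This determines the elements of the support and all the values $H(S_i)$.

Each of these elements has exactly one pin in $S_0$. Moving that pin from an ordinary slot to level $0$ does not increase $A$. Given the positions of all other pins, it is therefore auxiliary with probability at least $\eta/(\eta+np)\ge\kappa$. Among $j$ such pins, at most one is auxiliary with probability at most $j(1-\kappa)^{j-1}$. □

## 5 The balance identity

Fix $I$. For an ordinary slot $s$, write $e\sim_js$ if $a_s-ca_e$ is spanned by at most $j$ ordinary pins earlier than $s$, for some $c\ne0$. Call $e$ *regular for $I$* if

1. $a_e$ is not spanned by $2R$ or fewer pins of $I$, and
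2. $e\sim_{2R}s$ implies $e\sim_rs$ for every $s$.

**Lemma 8.** *We have*

$$\mathbb E\sum_eq_e\mathbf 1\{e\text{ is irregular for }I\}=o(m),$$

$$\mathbb E\,\#\{e:\tau_e<\infty,\ e\text{ is irregular for }I-\tau_e\}=o(m).$$

*Proof.* Suppose condition 1 holds and condition 2 fails at a slot of $e'$. A smallest witnessing set $B$ of pins satisfies $r<|B|\le2R$. Moreover $B\cup\{e,e'\}$ is connected. Otherwise we could drop a component of the relation, or express $a_e$ using $B$ alone. So if $e$ is clean, no pin of $B$ is redundant.

In the first sum, elements spanned by $S_0$ have $q_e\le\zeta$. For the others, replace $q_e$ by $\tilde q_e$ and apply (9) to the slot of $e$ at level $0$. Up to negligible terms, we obtain at most $\eta^{-1}$ times the expected number of clean elements $e$ that have a pin at level $0$, satisfy condition 1, and violate condition 2. That pin together with $B$ is the unique support of some $e'$, and $e'$ determines $e$. Lemma 7 bounds the result by $\eta^{-1}\psi(r)m+o(m)$.

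For the second count put $k=\lfloor\sqrt R\rfloor$. By Lemma 7 we may assume that $e$ is clean and that its support $C$ has at most $k$ pins. This support is unique and contains $\tau_e$, so condition 1 holds for $I-\tau_e$.

If condition 2 fails, substitute the expansion of $a_e$ into the witnessing relation. We obtain the unique support of $e'$. It consists of at most $3R$ ordinary pins and contains $\tau_e$ and $B\setminus C$. Since $e$ is within distance $k$ of $\tau_e$, the expected number of such $e$ is at most $3RD^{2k}\psi(r-k)m$ plus a negligible term. This is $o(m)$. □

Define

$$g_e=\begin{cases}-1,&\tau_e<\infty,\\ q_e,&\tau_e=\infty.\end{cases}$$

For an ordinary slot $s$ of $e$, let $\mathcal F_s$ record the ordinary pins earlier than $s$, and put

$$\pi_s=\mathbb P(\tau_e=s\mid\mathcal F_s),\qquad g_s=\mathbb E(g_e\mid\mathcal F_s),\qquad g_s^+=\max(g_s,0).$$

The event $\tau_e=s$ says that $s$ is an inactive pin. On active slots, $\pi_s=0$ and $g_s=-1$. From now on, sums over $s$ run over ordinary slots, and $e$ denotes the element of $s$.

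**Lemma 9.** $\ \mathbb E\sum_s|t\pi_s-pg_s^+|=o(m)$.

*Proof.* Since $\pi_s\ge0$, it suffices to bound the sum of $|t\pi_s-pg_s|$ over inactive slots. Let $\phi_s$ be the sign of this difference on inactive slots and zero elsewhere. It is $\mathcal F_s$-measurable. As $t+p=1$, the quantity to bound equals

$$\mathbb E\sum_s\phi_s\Big(\mathbf 1\{\tau_e=s\}+p\sum_{s'>s}\mathbf 1\{\tau_e=s'\}-pq_e\mathbf 1\{\tau_e=\infty\}\Big). \tag{10}$$

By Lemma 8, at a cost of $o(m)$ we may require $e$ to be regular for $I-\tau_e$ in the first two terms, and regular for $I$ in the third.

Suppose $e$ is regular for $I$, so that $\tau_e=\infty$. Put $\mathcal C=\{s':e\sim_rs'\}$. This set contains all ordinary slots of $e$. By condition 1, its members are empty and inactive. By condition 2, inserting $s'$ makes $\tau_e=s'$ exactly when $s'\in\mathcal C$.

Inserting $s'\in\mathcal C$ activates precisely the later members of $\mathcal C$. Indeed, each of them is then spanned by $s'$ and at most $2r=R-1$ other earlier pins. Conversely, a newly active slot $s''$ is later than $s'$ and satisfies $e\sim_{R+r}s''$, so it belongs to $\mathcal C$.

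Let $c(s')$ be the number of members of $\mathcal C$ later than $s'$, and let $e'$ be the element of $s'$. Then (7) gives $w_{s'}=p\tilde q_{e'}t^{c(s')}$. Also $q_{e'}=q_e$, since $a_{e'}$ is a nonzero multiple of $a_e$ modulo the span of $I$.

Apply (9) to the pin $\tau_e$ in the first two terms of (10). This pin is not earlier than $s$, so removing it does not change $\phi_s$. Then replace $\tilde q_{e'}$ by $q_{e'}$ using Lemma 6. Both errors are negligible, because only pairs $e,e'$ within distance $R$ occur. What remains is

$$\mathbb E\sum_s\phi_s\,\mathbf 1\{e\text{ is regular}\}\,pq_e\Big(t^{c(s)}+p\sum_{s'\in\mathcal C,\ s'>s}t^{c(s')}-1\Big).$$

The bracket is $t^{c(s)}+p(1+t+\dots+t^{c(s)-1})-1=0$. □

## 6 Matching bounds

Put

$$\Gamma=\mathbb E\sum_eg_e,\qquad \mathcal E=h\,\mathbb E\sum_sg_s^+\log(1/g_s^+).$$

We prove that, for all integers $0\le j\le2n$,

$$\log Z(T)\ge\mathcal E+T\Gamma-O(\eta m)-o(m), \tag{11}$$

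$$\log Z(jh)\le\mathcal E+jh\Gamma+O(\eta\log(1/\eta)\,m)+o(m). \tag{12}$$

Both proofs use a linearly independent subset $J$ of $I$. First discard every ordinary pin spanned by earlier ones. Then discard each remaining pin independently with probability $R^{-1/2}$. All pins of $J$ are inactive. Let $\mathcal L$ be the set of elements that are spanned by $J$ and whose expansion uses more than $R$ pins. Lemma 6 and the independent deletions give

$$\mathbb E|I\setminus J|=o(m),\qquad \mathbb E|\mathcal L|\le(1-R^{-1/2})^Rm=o(m). \tag{13}$$

*Proof of (11).* Write $\operatorname{Ent}$ for Shannon entropy. Jensen's inequality applied to (5) gives

$$\log Z(T)\ge\operatorname{Ent}(J)+\mathbb E|J|\log p-h\,\mathbb EA^*(J).$$

We have $A^*(J)\le A(I)+n|\mathcal L|$ and $\mathbb E|J|\le\mathbb E\sum_s\pi_s$. Also $\operatorname{Ent}(J)\ge\operatorname{Ent}(I)-o(m)$ by (13). Expand $\operatorname{Ent}(I)$ by the chain rule and drop the nonnegative terms of active slots. This gives

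$$\log Z(T)\ge\mathbb E\sum_s\Big(\pi_s\log\frac p{\pi_s}-(1-\pi_s)\log(1-\pi_s)\Big)-h\,\mathbb EA(I)-o(m).$$

By Lemma 9 and uniform continuity, we may replace $\pi_s$ by $pg_s^+/t$. The summand becomes

$$hg_s^+\log(1/g_s^+)+hg_s^++O(h^2).$$

Finally, $g_s^+-\mathbf 1\{s\text{ is active}\}\ge g_s$ and $h\,\mathbb E\sum_sg_s=T\Gamma$. □

*Proof of (12).* Choose $k_0$ with $\psi(k_0)\le\eta$, and set

$$\Lambda=4TD^{2k_0}+\log(1/\eta),\qquad\delta=\eta/\Lambda,\qquad L=\lceil2\Lambda/\delta\rceil.$$

These constants do not depend on $R$. Let $\bar g_e=-1$ if $\tau_e<\infty$, and $\bar g_e=\max(q_e,\eta)$ otherwise.

Reveal the ordinary slots in order, together with the random deletions defining $J$. Let $\mathbf v$ be the conditional expectation of the vector $\bar g$ given what has been revealed. We maintain a subspace $X$ and an integer vector $\mathbf k$, initially $X_0$ and $j\mathbf 1$, and follow the potential

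$$\Psi=\log Y_X(\mathbf k)-h\langle\mathbf k,\mathbf v\rangle.$$

Consider the next slot $s$. If $g_s^+\le2\delta$, we only reveal it. Otherwise we proceed as follows.

1. Before revealing $s$, lower $k_e$ by one repeatedly while $\rho=Y_{X_e}(\mathbf k)/Y_X(\mathbf k)$ is less than $g_s^+-\delta$. After $L$ decrements, stop and call $s$ *failed*.
2. Reveal $s$. If $s\in J$ and $s$ has not failed, replace $X$ by $X_e$ and call the pin *used*.

A decrement occurs only when $\rho<1$, so $X_e\ne X$. At that time $v_e\ge g_s=g_s^+$. By Lemma 4(b), the decrement raises $\Psi$ by at least

$$\log(1-p\rho)+hv_e\ge h(g_s^+-\rho)\ge h\delta.$$

Revealing a slot changes $\langle\mathbf k,\mathbf v\rangle$ by a quantity of conditional mean zero. Using a pin changes $\log Y$ by at least $\log(g_s^+-\delta)$, a negative number, and happens with conditional probability at most $\pi_s$.

Let $\Phi$ be the expected number of failed slots. Lemma 9, with the inequality $x\log(x-\delta)\ge x\log x-2\delta$ for $x>2\delta$, gives

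$$\mathbb E\Psi_{\rm end}\ge\Psi_{\rm start}+hL\delta\,\Phi-\mathcal E-O(\eta m)-o(m). \tag{14}$$

Let $I'$ be the set of unused ordinary pins. Failure is decided before a slot is revealed, and $p/t\le2h$. Lemma 9 and (13) therefore also give

$$\mathbb E|I'|\le2h\Phi+4\delta Tm+o(m). \tag{15}$$

It remains to bound $\Psi_{\rm end}$ from above. At the end $\mathbf v=\bar g$, every coordinate satisfies $-TL\le hk_e\le2T$, and $X$ is the common kernel of the used pins. Choose a basis adapted to the flag of common kernels

$$X\supseteq S_0^\perp\supseteq\dots\supseteq S_{\ell-1}^\perp.$$

Give weight $1$ to the basis of $S_{\ell-1}^\perp$. Give weight $\max(\sigma^{\ell-i},\eta)$ to the vectors that extend the basis of $S_i^\perp$ to the preceding space. The number of weights below $1$ is at most $|I'|$ plus the number of auxiliary pins.

In Lemma 4(c) we then have $\lambda_e=\max(q_e,\eta)$, unless $a_e$ vanishes on $X$. So $\lambda_e$ differs from $\bar g_e$ in only two cases.

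- The form $a_e$ vanishes on $X$, but $\tau_e=\infty$. Then $e\in\mathcal L$ and $hk_e(\lambda_e-\bar g_e)\le2TL$. The expected total is $o(m)$.
- The form $a_e$ does not vanish on $X$, but $\tau_e<\infty$. Then $hk_e(\lambda_e-\bar g_e)\le4T$, and $e$ has a support of at most $R$ ordinary pins that meets $I'$. At most $D^{2k_0}|I'|$ elements have such a support of size at most $k_0$. By Lemma 7, the expected number of the others is at most $\eta m+o(m)$.

Lemma 4(c) now yields

$$\mathbb E\Psi_{\rm end}\le\Lambda\,\mathbb E|I'|+O(\eta\log(1/\eta)\,m)+o(m). \tag{16}$$

Combine (14)–(16). The terms in $\Phi$ can be dropped because $L\delta\ge2\Lambda$. By Lemma 4(a),

$$\Psi_{\rm start}\ge\log Z(jh)-hm-jh(\Gamma+\eta m),$$

and (12) follows. □

*Proof of Proposition 3.* Subtract (11) from (12) and use the Lipschitz bound on $F$. For $0\le K\le2T$ we obtain

$$F(K)\le F(T)+(K-T)\Gamma/m+O(\eta\log(1/\eta))+o(1).$$

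Average this over the order on $E$ induced by independent uniform labels. By Lemma 6, replacing $q_e$ by $\tilde q_e$ in the definition of $g_e$ changes $\Gamma/m$ by $o(1)$. The modified $g_e$ is a local function of the configuration and is bounded by $2$.

The dynamics has bounded range and runs for bounded time. The expected number of chains of $i$ successive interacting updates that end near $e$ is at most $(C\Theta)^i/i!$, with $C$ independent of the arrangement. Outside an event of arbitrarily small probability, the modified $g_e$ is therefore determined by the forms and the independent random inputs in a ball of bounded radius. Hence the average of $\Gamma/m$ over orders is within $o(1)$ of a local average. Choose $\eta$ small and then $R$ large. □

## 7 The growth constant of cubic graphs

Theorem 1 allows us to compute $\beta_3$ on random graphs and transfer the answer to all cubic graphs of large girth, including bipartite ones.

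**Theorem 10.** *Let $x=0.8586\ldots$ be the positive root of $3x^3+4x^2+6x=10$. Then*

$$\beta_3=\frac{2x^3+3x^2+6x+9}{(2x-x^2-\tfrac12)^{3/2}}=53.01\ldots. \tag{17}$$

*Proof.* Take an even number $N$ of vertices with three half-edges each, and pair the half-edges uniformly. Define $\mathcal B$ for the resulting multigraph by giving each half-edge its own input. The arrangement is still $8$-sparse.

By Theorem 1, $N^{-1}\log\mathcal B$ is arbitrarily close to $\log\beta_3$ whenever there are at most $\delta N$ cycles of length at most $g$, for suitable $g$ and $\delta>0$. If there are more, then $\lceil cN\rceil$ of them are vertex-disjoint, for some $c>0$. By the first moment this has probability at most $C^N/\lceil cN\rceil!$. There are $104$ threshold functions of three inputs, so $\mathcal B\le104^N$. It follows that

$$\log\beta_3=\lim N^{-1}\log\mathbb E\mathcal B. \tag{18}$$

We first bound $\mathcal B$ by the number $\mathcal S$ of sign-compatible tuples, counted as in [8]. There are $2,1,2,9$ increasing threshold functions essential in exactly $0,1,2,3$ prescribed inputs. An edge has one choice of sign if it is inessential at both ends, and two otherwise. Marking inessential half-edges gives the vertex and edge polynomials

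$$P(x)=2x^3+3x^2+6x+9,\qquad Q(y)=y^2+4y+2,$$

and

$$\mathbb E\mathcal S=\sum_j\binom{3N}j^{-1}\,[x^j]P(x)^N\ [y^j]Q(y)^{3N/2}.$$

The exponential rate of this sum is at most the maximum over $\alpha\in[0,1]$ of

$$\inf_{x>0}\log\frac{P(x)}{x^{3\alpha}}+\frac32\inf_{y>0}\log\frac{Q(y)}{y^{2\alpha}}+3\alpha\log\alpha+3(1-\alpha)\log(1-\alpha).$$

The infima are attained where $xP'(x)/(3P(x))=\alpha=yQ'(y)/(2Q(y))$. The derivative in $\alpha$ is $3\log\frac{\alpha}{(1-\alpha)xy}$, which tends to $+\infty$ at $0$ and to $-\infty$ at $1$. A maximizer is therefore interior and satisfies

$$y=\frac{2x^2+2x+2}{x^2+4x+9},\qquad x=\frac{y+2}{2y+2}. \tag{19}$$

Eliminating $y$ gives the stated cubic equation. The maximum is the logarithm of $P(x)Q(y)^{3/2}/(1+xy)^3$, which simplifies to (17). This proves the upper bound.

For the lower bound, prescribe frequencies as follows, up to rounding. Each of the twenty increasing functions has frequency proportional to $x^i$, where $i$ is its number of inessential inputs. Edges with two, one or no inessential ends occur in proportions $y^2:4y:2$. By Stirling's formula, these terms of $\mathbb E\mathcal S$ attain the maximal rate. We show that most of these tuples are nearly realizable.

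Draw arcs between the half-edges at each vertex according to its increasing function:

| Function, up to permuting inputs | Arcs |
|---|---|
| constant, or AND or OR of all three inputs | none |
| $z_1$, $\ z_1\wedge(z_2\vee z_3)$, $\ z_1\vee(z_2\wedge z_3)$ | $2\to1$, $3\to1$ |
| $z_1\wedge z_2$, $\ z_1\vee z_2$ | $3\to1$, $3\to2$ |
| majority | all six |

Majority is realized by equal weight magnitudes. Every other function is realized, with a suitable bias, by any positive magnitudes that grow by a factor of at least $3$ along its arcs.

A *chain* is a sequence of arcs, each starting at the half-edge paired with the end of the previous one. If there is no closed chain, suitable magnitudes exist. To see this, view the arcs as a digraph on the edges of the multigraph. Two consecutive arcs can meet at the same half-edge only at a majority vertex, where they can be merged or canceled. A shortest closed walk containing an arc from a non-majority vertex would therefore be a closed chain. So all arcs inside strong components come from majority vertices. Assign increasing powers of $3$ to the strong components in a topological order.

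Given the prescribed frequencies, the pairing is uniform among those with the prescribed edge counts. For $j$ fixed and $N\to\infty$, we can explore chains of length $j$ one pair at a time. Every arc ends at an essential half-edge, whose partner is inessential with odds $y:1$. By (19), the function at the next vertex thus has limiting probability $x^i/(3x^2+6x+11)$, where $i$ now counts inessential inputs other than the entering one. The table shows that the mean number of continuations is

$$\rho=\frac{2x+10}{3x^2+6x+11}<1.$$

The expected number of chains of length $j$ is at most $(6\rho^{j-1}+o(1))N$.

Fix $\varepsilon>0$ and take $j$ large. For at least half of the tuples under consideration, such chains start at no more than $\varepsilon N$ vertices. Ignoring the arcs at these vertices leaves no closed chain, so the tuple agrees elsewhere with a realizable one. Each realizable tuple is obtained at most $\sum_{i\le\varepsilon N}\binom Ni104^i$ times. Letting $\varepsilon\to0$ in (18) completes the proof. □

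## 8 Scope and limitations

The proof of Theorem 10 shows that sign compatibility predicts the correct growth constant in degree three. It cannot do so in all degrees. The classical bound on chambers [6] gives $\log_2\beta_d\le(\frac12+o(1))d^2$ as $d\to\infty$. By Zuev's asymptotics for threshold functions [17], sign-compatible tuples carry $(1+o(1))d^2$ bits per vertex. Corollary 2 thus covers degrees in which the forest criterion overcounts exponentially, even at large girth.

We do not evaluate $\beta_d$ for $d\ge4$, and we give no useful rate of convergence. The degree bound is used throughout, and integrality of the coefficients is used in Lemma 5. Ties and multistate units are not treated. For the one-way inference count [7], the analogue of Corollary 2 is immediate, since that count factors over the output vertices.
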